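# Sharp sample complexity of ARX identification under a bounded ratio of means

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how long a data record must be in order to identify a linear model of an arbitrary true system. The data points are assumed to mix within $L$ time steps, and the $p$th order mean of each squared prediction error is assumed to be at most a constant times its first order mean, where $p\ge2$. For ARX models of order $n$, Weyer, Williamson and Mareels obtained a sample size of order $nL$, and the same product appears in recent bounds for mixing data. We show that, up to logarithmic factors, least squares needs exactly $n^{1/p}L$ data points, while two-sided uniform convergence of its criterion needs $n^{1/(p-1)}L$. We then construct another criterion which needs only $L$ data points, again up to logarithmic factors, and we find the minimax sample complexity as a function of the accuracy. For $p=2$ and $L$ proportional to $n$, the three sample sizes are $n^{3/2}$, $n^2$ and $n$. No bound depends on the conditioning of the data. The lower bounds hold for a pure delay driven by white Gaussian noise.

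**Keywords:** Least squares system identification, Minimax sample complexity, Mixing processes, Heavy tails, ARX models, General linear models.

## 1 Introduction

Consider a model with prediction error $\epsilon(t,\theta)=y(t)-\phi^T(t)\theta$. The least squares (LS) estimate $\hat\theta_N$ minimises

$$V_N(\theta)=\frac1N\sum_{t=1}^N\epsilon^2(t,\theta),$$

whereas the quality of a model is measured by $V(\theta)=E\epsilon^2(t,\theta)$. Let $\theta^*$ minimise $V$, and put $V^*=V(\theta^*)$. We ask how large $N$ must be for each of the following to hold with high probability.

**Q1** $V(\theta)\le(1+K)V_N(\theta)$ for all $\theta$.

**Q2** $|V_N(\theta)-V(\theta)|\le KV(\theta)$ for all $\theta$.

**Q3** $V(\hat\theta_N)\le(1+\delta)V^*$.

**Q4** $V(\tilde\theta_N)\le(1+\delta)V^*$, for an estimator $\tilde\theta_N$ of our choice.

Weyer, Williamson and Mareels (1995) studied questions of the first two kinds without assuming that the system is linear or that the noise is bounded. They required a bounded ratio of means, and that data points $L$ steps apart be exactly or nearly independent. By retaining one point in $L$ and applying the theory of Vapnik (1982), they obtained a sample size of order $nL$. Since neighbouring regressors overlap, $L$ grows at least like $n$, so this is at least quadratic in the model order.

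Later work treated mixing data and general model structures (Weyer (2000), Campi and Weyer (2002)). The closest results to ours are those of Ziemann, Tu, Pappas and Matni (2023, 2024). Their error bounds have a leading term which is sharp for each individual process. However, their bound for LS with $d$ regressors under a fourth moment condition applies only once $N$ exceeds a multiple of $dL$. For regressors without structure, Bresler et al. (2020) showed that the product of dimension and mixing time is unavoidable in the minimax error.

Smaller sample sizes are known under stronger assumptions. Djehiche, Mazhar and Rojas (2021) obtain $n\ln n$ for FIR models with independent sub-Gaussian inputs. Simchowitz et al. (2018) and Yüksel, Even and Flammarion (2024) dispense with mixing for linear systems driven by sub-Gaussian noise. Operator norm bounds for Toeplitz covariance matrices, such as those of Xiao and Wu (2012) and Eldar et al. (2020), control an absolute error, so a condition number enters when they are applied to Q1–Q4.

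We answer all four questions from mixing and the ratio of means alone. The answers are given in Table 1.

| Question | Sample complexity | $p=2$, $L\asymp n$, fixed $\delta$ |
|---|---|---|
| Q1 | $L\,n^{1/p}$ | $n^{3/2}$ |
| Q2 | $L\,n^{1/(p-1)}$ | $n^2$ |
| Q3 | $L\,n^{1/p}/\delta$ | $n^{3/2}$ |
| Q4 | $(L/\delta)\min\{n^{1/p},\,\delta^{-1/(p-1)}\}$ | $n$ |

*Table 1: Sample complexities for ARX models of order $n$, with $K$ fixed. Upper and lower bounds agree up to logarithmic factors.*

Thus, at a fixed accuracy, the number of mixing times for which a system must be observed is only polylogarithmic. LS misses this optimum by a power of the model order.

The upper bounds come from one deterministic inequality, Theorem 2.3. It gives a basis in which every Gram matrix of the data is dominated by a block diagonal matrix with small blocks. The proof combines three classical devices: unitary extension of the shift, as in Szegő quadrature (Jones, Njåstad and Thron (1989)), the multiwavelet construction of Alpert (1993), and Gallagher's (1967) proof of the large sieve inequality. The structure of the covariance matrices is that studied by Georgiou (2002). Our estimator improves a preconditioner in stages, an idea used by Li, Miller and Peng (2013) and Kamath et al. (2019).

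Section 2 contains the assumptions and the bounds for LS, and section 3 the new criterion. Lower bounds and sample complexities follow in section 4. Section 5 treats general linear models, and section 6 concludes. The longer proofs are in the appendix.

## 2 ARX models

The ARX model of order $n$ has the regressor

$$\phi(t)=[-y(t-1),\dots,-y(t-n),u(t-1),\dots,u(t-n)]^T.\tag{1}$$

We call $\psi(t)=[y(t),\phi^T(t)]^T\in\mathbb R^d$ a data point, and we observe $\psi(1),\dots,\psi(N)$. Only two entries of $\psi(t+1)$ are not already present in $\psi(t)$. This is the only property of (1) which we use, so we state it in a general form.

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $\|X\|_p=(E|X|^p)^{1/p}$. For $\Gamma\succeq0$ we put $|a|_\Gamma^2=a^*\Gamma a$. The letters $C$ and $c$ denote positive absolute constants whose values may vary.

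**Framework for Identification**

**F1** *Shift structure.* There are a known subspace $\mathcal X\subset\mathbb R^d$ of codimension $r\ge1$ and a known linear map $S:\mathcal X\to\mathbb R^d$ such that

$$a^T\psi(t+1)=(Sa)^T\psi(t)\qquad\text{for all }a\in\mathcal X\text{ and all }t.$$

**F2** *Bounded ratio of means.* The process $\psi$ is strictly stationary, with mean zero and covariance matrix $\Sigma\succ0$. For some $p\ge2$ and $\tau\ge1$,

$$\|(a^T\psi(t))^2\|_p\le\tau\,E(a^T\psi(t))^2\qquad\text{for all }a\in\mathbb R^d.$$

**F3** *Mixing.* Let $\beta(L)$ be the total variation distance between the joint law of $(\psi(t))_{t\le0}$ and $(\psi(t))_{t\ge L}$ and the product of their laws. The integer $L\ge1$ satisfies $\beta(L)\le1/(16\tau^2)$.

**End Framework**

For (1) we have $d=2n+1$ and $r=2$. FIR models also have $r=2$. If $\phi$ is the state of a linear filter driven by $k$ signals, as in Laguerre, Kautz and multi-input models, then $r\le k+1$.

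By homogeneity and continuity, the inequality in F2 is equivalent to $\|\epsilon^2(t,\theta)\|_p\le\tau V(\theta)$ for all $\theta$. This is assumption F6 of Weyer, Williamson and Mareels (1995). If the signals $(y,u)$ mix within $L_1$ steps, then $L=L_1+n$ can be used for (1). The system may be nonlinear and may operate in closed loop.

We extend $\mathcal X$ and $S$ to complex vectors. By Minkowski's inequality, F2 holds for $|a^*\psi(t)|^2$ with complex $a$. Throughout, $l=N/L$.

### 2.1 The effective dimension

**Definition 2.1** *A real symmetric matrix $\Gamma\succeq0$ is admissible if, for all $a\in\mathcal X$ and all complex $\zeta$ with $|\zeta|=1$,*

$$|Sa|_\Gamma^2=|a|_\Gamma^2,\qquad L^2|Sa-\zeta a|_\Gamma^2\ge|a|_\Gamma^2.\tag{2}$$

The first condition expresses stationarity. The second says that no signal $a^*\psi(t)$ with $a\in\mathcal X$ is too close to a pure tone. Both are linear in $\Gamma$, so the admissible matrices form a closed convex cone.

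**Lemma 2.2** *Under F1–F3, $\Sigma$ is admissible.*

**Proof.** See Appendix A.2. ∎

Let $Q=2^J$ be the smallest power of two exceeding $2\pi L$. A *block* is a set of $Q$ consecutive times, and its Gram matrix is

$$G=\frac1Q\sum_{t\in\text{block}}\psi(t)\psi^T(t).$$

**Theorem 2.3** *Assume F1. Let $\Gamma\succ0$ be admissible, and use coordinates in which $\Gamma=I$. There is an orthogonal decomposition*

$$\mathbb C^d=\bigoplus_{j=0}^{J-1}\ \bigoplus_{k=0}^{2^j-1}W_{jk},\qquad\dim W_{jk}\le2r,$$

*with projections $P_{jk}$, and there are matrices $Y_{jk}=Y_{jk}P_{jk}$ with $\|Y_{jk}\|\le1$, which have the following property. For any block Gram matrix $G$, put*

$$H_{jk}=P_{jk}GP_{jk}+Y_{jk}^*GY_{jk}.$$

*Then for every $j$ and every $v\in\bigoplus_kW_{jk}$,*

$$v^*Gv\le80\sum_kv^*H_{jk}v.\tag{3}$$

*Consequently*

$$G\preceq D:=80J\sum_{j,k}H_{jk}.\tag{4}$$

*The matrices $P_{jk}$ and $Y_{jk}$ depend only on $\mathcal X$, $S$, $L$ and $\Gamma$.*

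**Proof.** See Appendix A.2. ∎

Each $H_{jk}$ acts on a space of dimension at most $2r$, so F2 controls it with no loss in $d$. This leads to the effective dimension

$$h=\Big(p+\ln\big(1+rL/d\big)\Big)\,r^{1-1/p}d^{1/p},\tag{5}$$

which takes the place of the VC dimension.

**Corollary 2.4** *Under F1–F3, in coordinates where $\Sigma=I$,*

$$\big\|\,\|G\|\,\big\|_p\le C\tau h,\qquad EG^2\preceq C\tau^2h\,I.$$

**Proof.** See Appendix A.2. ∎

### 2.2 Bounds for least squares

**Theorem 2.5** *Assume F1–F3, and let $K,\delta,\eta\in(0,1)$. Each of the following holds with probability at least $1-\eta-l\beta(L)$.*

*(a) Q1 holds, provided that $l\ge C\tau^2hK^{-2}\ln(2d/\eta)$.*

*(b) Q2 holds, provided that in addition*

$$l\ge\eta^{-1/(p-1)}\big(C\tau hK^{-1}\ln(2d/\eta)\big)^{p/(p-1)}.$$

*(c) Q3 holds, provided that*

$$l\ge C\tau^2h\Big(\ln\frac{2d}\eta+\frac1{\eta\delta}\Big).$$

**Proof.** See Appendix A.3. ∎

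### 2.3 Remarks

*Fourth moments and light tails.* For $p=2$ the theorem replaces the sample size $dL$ by $\sqrt{rd}\,L$, up to logarithms. If F2 holds for every $p$ with $\tau=O(p)$, we may take $p=2+\ln d$, and the sample size becomes $rL$ up to logarithms.

*Nonzero means.* The zero mean is used only in Lemma 2.2, and only for signals $a^*\psi$ with $a\in\mathcal X$. By restricting $\mathcal X$ to the vectors orthogonal to $E\psi$, we see that Theorem 2.5 holds for any mean, with $r+1$ in place of $r$ and $\Sigma=E\psi\psi^T$.

## 3 A truncated criterion

The factor $d^{1/p}$ in (5) arises because, in a given block, a few of the matrices $H_{jk}$ may be large. This can happen in a fixed fraction of all blocks, so discarding those blocks would cause a bias. We instead discard only the subspaces $W_{jk}$ concerned.

**Theorem 3.1** *Assume F1–F3. Let $0<K\le1/2$, $0<\eta<1$ and $\Lambda=\ln(2dL/\eta)$, and suppose that*

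$$l\ge C\tau^2\eta^{-1}\Lambda^5\,r\,K^{-2p/(p-1)}.\tag{6}$$

*There is a matrix $\hat\Sigma$, computed from the data and from $\mathcal X,S,L,p,\tau,K,\eta$, such that with probability at least $1-\eta-l\beta(L)$*

$$(1-K)\Sigma\preceq\hat\Sigma\preceq(1+K)\Sigma.$$

*On this event the criterion $\hat V(\theta)=[1,-\theta^T]\hat\Sigma[1,-\theta^T]^T$ and its minimiser $\tilde\theta_N$ satisfy*

$$|\hat V(\theta)-V(\theta)|\le KV(\theta)\quad\text{for all }\theta,\qquad V(\tilde\theta_N)\le(1+4K^2)V^*.$$

**Proof.** See Appendix A.4. ∎

The difficulty is that the appropriate subspaces depend on the unknown matrix $\Sigma$. We overcome it with two lemmas, which concern independent copies of a block under F1–F3. The first estimates $\Sigma$ from any admissible upper bound.

**Lemma 3.2** *Let $\Gamma$ be a known admissible matrix with $\Sigma\preceq\Gamma$, and let $\nu,\eta\in(0,1)$. From*

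$$m\ge Cr(\tau J/\nu^2)^{p/(p-1)}\ln(2d/\eta)$$

*independent blocks one can compute a real symmetric $\hat\Sigma$ such that $-\nu\Gamma\preceq\hat\Sigma-\Sigma\preceq\nu\Gamma$ with probability at least $1-\eta$.*

Repeated use of this lemma shrinks $\Gamma$ geometrically. The second lemma supplies a starting point whose quality does not depend on the condition number of $\Sigma$.

**Lemma 3.3** *Let $q=\lfloor\log_2d\rfloor+1$ and $B=4qd/\eta$. Take $q$ groups of $m\ge C\tau^2rJ^2q/\eta$ independent blocks, and let $A$ be the sum of the $q$ group averages of $G$. With probability at least $1-\eta/2$,*

$$(5B)^{-q}\,\Sigma\preceq A\preceq qB\,\Sigma.\tag{7}$$

**Proofs.** See Appendix A.4. ∎

## 4 Sample complexity

The lower bounds use the ARX model (1) and the system

$$y(t)=u(t-n)+\gamma s(t).\tag{8}$$

The input $u$ is iid standard Gaussian. The disturbance $s$ is independent of $u$ and consists of sinusoidal bursts, each with its own random frequency.

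**Theorem 4.1** *There are absolute constants $C_0,c_0>0$ for which the following holds. Let $p\ge2$, $\tau\ge C_0p$, $n\ge C_0$, $L\ge C_0n$ and $l\ge C_0$. For each statement below there is a system (8), satisfying F1–F3 with $\beta(L)=0$, for which the statement holds with probability at least $c_0$.*

*(a) For an arbitrary estimator $\tilde\theta_N$ chosen in advance,*

$$V(\tilde\theta_N)-V^*\ge c_0\,\frac{\min\{n,l\}^{1/p}}{l}\,V^*.$$

*(b) For the LS estimate,*

$$V(\hat\theta_N)-V^*\ge c_0\min\{1,\,n^{1/p}/l\}\,V^*.$$

*(c) If $l\le n^{1/p}$, then $V(\hat\theta_N)\ge(1+c_0)V_N(\hat\theta_N)$.*

*(d) $\sup_\theta V_N(\theta)/V(\theta)\ge c_0(nl)^{1/p}/l$.*

**Proof.** See Appendix A.5. ∎

**Definition 4.2** *Consider the model (1) and all processes satisfying F1–F3 with given $p,\tau,L$ and with $\beta(L)=0$. The sample complexity of one of Q1–Q4 is the smallest $N^*$ such that, for every $N\ge N^*$ and every such process, the property holds with probability at least $1-\eta$. For Q4 we minimise over estimators.*

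**Theorem 4.3** *Fix $p\ge2$, $\tau\ge C_0p$, and sufficiently small $K$ and $\eta$. For all sufficiently large $n$, all $L\ge C_0n$ and all $\delta$ below an absolute constant, each sample complexity is at least a constant times its entry in Table 1, and at most a constant times $(\ln L)^5$ times that entry. The constants do not depend on $n$, $L$ or $\delta$.*

**Proof.** Here $r=2$ and $h=O(n^{1/p}\ln L)$, so Theorem 2.5 gives the upper bounds for Q1–Q3. For Q4 we use either LS or Theorem 3.1 with $4K^2=\delta$, whichever needs fewer data.

The lower bounds for Q1, Q2 and Q3 are parts (c), (d) and (b) of Theorem 4.1. By part (a), every estimator fails when both $l<c_0n^{1/p}/\delta$ and $l^{1-1/p}<c_0/\delta$. This is the lower bound for Q4. ∎

**Remark.** If $L$ is proportional to $n$ and $\delta\le1/\ln n$, no logarithm is lost for Q3. The sample complexity of LS is then of exact order $n^{1+1/p}/\delta$.

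## 5 General linear models

ARMAX, output error and Box–Jenkins predictors can be approximated by ARX predictors. Weyer, Williamson and Mareels (1995) show that, for bounded signals and uniformly stable predictors, the approximation is uniform over the model class. Our bounds carry over in the same way.

**Corollary 5.1** *Consider any model class with stationary prediction errors $\epsilon(t,\theta)$. Suppose that each $\theta$ has an ARX approximation $\bar\theta$ of order $n$ whose prediction error is always within $\Delta$ of $\epsilon(t,\theta)$. Let the ARX data points satisfy F1–F3. On the event of Theorem 2.5(a), for all $\theta$,*

$$\sqrt{V(\theta)}\le\Delta+\sqrt{1+K}\,\big(\sqrt{V_N(\theta)}+\Delta\big).$$

*On the event of Theorem 3.1, for all $\theta$,*

$$\sqrt{\frac{\hat V(\bar\theta)}{1+K}}-\Delta\le\sqrt{V(\theta)}\le\sqrt{\frac{\hat V(\bar\theta)}{1-K}}+\Delta.$$

**Proof.** By the triangle inequality, replacing $\theta$ by $\bar\theta$ changes each of $\sqrt V$ and $\sqrt{V_N}$ by at most $\Delta$. ∎

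If the signals mix within $L_1$ steps, the second bound needs $n+L_1$ data points, up to logarithms and at fixed accuracy. This does not depend on how the class is parameterised.

## 6 Conclusions

We have found the sample complexity of ARX identification for mixing data with a bounded ratio of means. Because of the shift structure of the regressors, the model order need not multiply the mixing time. For least squares a factor $n^{1/p}$ remains, even when the system is a pure delay with a white input. Truncation in a suitable basis removes this factor at fixed accuracy, and the better of the two methods is minimax optimal up to logarithms at every small $\delta$. We have not optimised the constants or the logarithmic factors, and we have not treated $1<p<2$.

## A Proofs

### A.1 Standard results

**Blocking** (Yu (1994)). The joint law of $m$ blocks separated by gaps of at least $L$ is within $(m-1)\beta(L)$, in total variation, of the law of $m$ independent blocks.

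**Matrix inequalities** (Tropp (2012)). Let $\bar X$ be the average of $m$ iid Hermitian $d\times d$ matrices $X\succeq0$ with $EX^2\preceq\sigma^2I$. If $EX=I$, then

$$P\big(\lambda_{\min}(\bar X)<1-K\big)\le d\,e^{-mK^2/(2\sigma^2)}.\tag{9}$$

This is Tropp's Theorem 3.6 combined with $e^{-sX}\preceq I-sX+s^2X^2/2$ at $s=K/\sigma^2$. If instead $X\preceq\lambda I$, the matrix Bernstein inequality gives

$$P\big(\|\bar X-EX\|>K\big)\le2d\,e^{-mK^2/(2\sigma^2+\lambda K)}.\tag{10}$$

**Testing** (Tsybakov (2009), Chapter 2). For $k\ge8$, the cube $\{-1,1\}^k$ contains at least $2^{k/8}$ points with pairwise Hamming distances at least $k/8$. If $H$ probability laws have pairwise Kullback–Leibler divergences at most $I_0$, then every test between them errs, under one of the laws, with probability at least $1-(I_0+\ln2)/\ln H$.

### A.2 Lemma 2.2, Theorem 2.3 and Corollary 2.4

**Proof.** (Lemma 2.2) The first condition in (2) follows from F1 and stationarity. For the second, let $a\in\mathcal X$ with $|a|_\Sigma=1$, and put $s(t)=a^*\psi(t)$. By F1,

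$$s(t+1)-\bar\zeta s(t)=(Sa-\zeta a)^*\psi(t).\tag{11}$$

Telescoping gives $\|s(L)-\bar\zeta^Ls(0)\|_2\le L|Sa-\zeta a|_\Sigma$.

We can couple $(s(0),s(L))$ with an independent pair having the same marginals, so that the pairs differ with probability at most $\beta(L)$. Since $Es=0$, Hölder's inequality gives

$$|E\,s(L)\overline{s(0)}|\le2\|s(0)\|_4^2\sqrt{\beta(L)}\le2\tau\sqrt{\beta(L)}\le1/2.$$

Hence $\|s(L)-\bar\zeta^Ls(0)\|_2^2\ge1$, as required. ∎

**Proof.** (Theorem 2.3) *The decomposition.* By (2), $S$ is an isometry on $\mathcal X$, so it extends to a unitary matrix $U$ on $\mathbb C^d$. For $0\le j\le J$ and $0\le k<2^j$, let $\mathcal U_{jk}$ be spanned by the eigenvectors of $U$ whose eigenvalues have argument in $[2\pi k2^{-j},2\pi(k+1)2^{-j})$. With $\zeta_{jk}=\exp(2\pi\mathrm ik2^{-j})$ we have

$$|Uv-\zeta_{jk}v|\le2\pi2^{-j}|v|,\qquad v\in\mathcal U_{jk}.\tag{12}$$

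Put $Z_{00}=\mathbb C^d$, and $Z_{jk}=\mathcal U_{jk}\cap\mathcal X$ for $j\ge1$. Since $2\pi2^{-J}<1/L$, (2) and (12) show that $Z_{Jk}=\{0\}$.

The spaces $Z_{j+1,2k}$ and $Z_{j+1,2k+1}$ are orthogonal subspaces of $Z_{jk}$. Let $W_{jk}$ be the orthogonal complement of their sum in $Z_{jk}$. The spaces $W_{jk}$, $j<J$, then decompose $\mathbb C^d$ orthogonally. Each $Z_{jk}$ has codimension at most $r$ in $\mathcal U_{jk}$, and $\mathcal U_{jk}=\mathcal U_{j+1,2k}\oplus\mathcal U_{j+1,2k+1}$. Therefore $\dim W_{jk}\le2r$.

Put $Y_{00}=0$ and, for $j\ge1$,

$$Y_{jk}=\frac{2^j}{2\pi}(U-\zeta_{jk}I)P_{jk}.$$

By (12), $\|Y_{jk}\|\le1$.

*The inequality.* For $j=0$, (3) is trivial. Let $j\ge1$, $M=2^j$ and $v=\sum_kv_k$ with $v_k\in W_{jk}\subset\mathcal X$. Define

$$f_k(t)=\zeta_{jk}^{\,t}\,v_k^*\psi(t),\qquad F(t,t')=\sum_k\zeta_{jk}^{-t}f_k(t').$$

Then $F(t,t)=v^*\psi(t)$, and by (11)

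$$|f_k(t+1)-f_k(t)|=\frac{2\pi}M\,|(Y_{jk}v_k)^*\psi(t)|.$$

Let $\mathcal I$ consist of $M$ consecutive times. Every function $g$ on $\mathcal I$ satisfies

$$\max_{\mathcal I}|g|^2\le\frac2M\sum_{t'\in\mathcal I}|g(t')|^2+2M\sum_{t',\,t'+1\in\mathcal I}|g(t'+1)-g(t')|^2,$$

because its maximum modulus is at most its minimum modulus plus its total variation. Apply this to $g=F(t,\cdot)$ and sum over $t\in\mathcal I$. The $\zeta_{jk}$ are the $M$th roots of unity, so Parseval's identity in the variable $t$ gives

$$\sum_{t\in\mathcal I}|v^*\psi(t)|^2\le\sum_k\sum_{t\in\mathcal I}\Big(2|v_k^*\psi(t)|^2+8\pi^2|(Y_{jk}v_k)^*\psi(t)|^2\Big).$$

A block is a disjoint union of such intervals, and $8\pi^2<80$. This proves (3). Inequality (4) follows by the Cauchy–Schwarz inequality over the $J$ levels. ∎

We record a consequence of F2. Suppose that $\Sigma\preceq\Gamma=I$, and put $e_{jk}=\operatorname{tr}H_{jk}$. Minkowski's inequality gives

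$$\|v^*Gv\|_p\le\tau|v|^2,\qquad\|v^*H_{jk}v\|_p\le2\tau|P_{jk}v|^2,\qquad\|e_{jk}\|_p\le2\tau\dim W_{jk}\le4\tau r.\tag{13}$$

**Proof.** (Corollary 2.4) Take $\Gamma=\Sigma$. Let $e_j=\max_ke_{jk}$ and $d_j=\sum_k\dim W_{jk}$. If $v_j$ is the component of $v$ at level $j$, then (3) gives $|v|_G\le\sum_j\sqrt{80e_j}\,|v_j|$. Hence $\|G\|\le80\sum_je_j$. By (13),

$$Ee_j^p\le\sum_k(2\tau\dim W_{jk})^p\le(2\tau)^p(2r)^{p-1}d_j.$$

It remains to bound $\sum_jd_j^{1/p}$, where $d_j\le\min\{2^{j+1}r,d\}$. The levels with $2^j\le d/r$ contribute a geometric sum of at most $Cp\,d^{1/p}$. There are at most $C(1+\ln(1+rL/d))$ other levels, and each contributes at most $d^{1/p}$. This proves the first claim.

For a unit vector $v$ we have $v^*G^2v\le\|G\|\,v^*Gv$. Since $p\ge2$, the Cauchy–Schwarz inequality and (13) give the second claim. ∎

### A.3 Theorem 2.5

Choose coordinates in which $\psi=[e,x^T]^T$, where $e=\epsilon(t,\theta^*)/\sqrt{V^*}$ and $x$ is the regressor normalised to have covariance $I$. By the normal equations, $\Sigma=I$. Suppose that a symmetric matrix has lower right block $R\succ0$ and lower left block $f$ in these coordinates. The minimiser $\theta$ of the criterion which it defines then satisfies

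$$V(\theta)-V^*=V^*|R^{-1}f|^2.\tag{14}$$

Let $\Sigma_N=N^{-1}\sum_{t=1}^N\psi(t)\psi^T(t)$ and $m=\lfloor N/(2Q)\rfloor\ge cl$. Divide the positive times into consecutive blocks. The first $2m$ lie in $[1,N]$, and the first $2m+2$ cover it. Each event below concerns only the odd or only the even blocks among these. We may therefore treat each family as independent, at a total cost of $2m\beta(L)\le l\beta(L)$ in probability.

(a) By (9) and Corollary 2.4, with probability at least $1-\eta/2$ the first $m$ Gram matrices in each family have average at least $(1-K/4)I$. Since $m\ge4/K$,

$$\Sigma_N\succeq(1-1/m)(1-K/4)I\succeq(1-K/2)I.\tag{15}$$

This implies Q1.

(b) Let $\lambda=C\tau h(m/\eta)^{1/p}$. By Corollary 2.4 and Markov's inequality, all $2m+2$ Gram matrices have norm at most $\lambda$, except with probability $\eta/4$. Apply (10) to $X=G\,1\{\|G\|\le\lambda\}$, which satisfies $EX\preceq I$ and $EX^2\preceq C\tau^2hI$. Under the stated conditions, the average of $X$ over each family is at most $(1+K/4)I$, except with total probability $\eta/4$. Then

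$$\Sigma_N\preceq(1+1/m)(1+K/4)I\preceq(1+K)I.$$

Together with (15), this gives Q2.

(c) For each block let $g=Q^{-1}\sum x(t)e(t)$, the sum being over its times in $[1,N]$. Then $Eg=0$ and $|g|^2\le\|G\|G_{11}$, so $E|g|^2\le C\tau^2h$. The lower left block of $\Sigma_N$ is $f=(Q/N)\sum g$. Chebyshev's inequality in each family gives $|f|^2\le C\tau^2h/(m\eta)$, except with probability $\eta/2$. Combine this with (14), and with (15) for $K=1/2$. ∎

### A.4 Lemmas 3.2 and 3.3 and Theorem 3.1

**Proof.** (Lemma 3.2) Use coordinates in which $\Gamma=I$, and the decomposition of Theorem 2.3. For each block put

$$\lambda=4\tau r\,(1440J\tau/\nu^2)^{1/(p-1)},\qquad\Pi=\sum_{e_{jk}\le\lambda}P_{jk},\qquad X=\Pi G\Pi.$$

These quantities can be computed from the data. Since $H_{jk}$ is supported on $W_{jk}$, (4) gives

$$X\preceq80J\lambda I,\qquad(I-\Pi)G(I-\Pi)\preceq80J\sum_{e_{jk}>\lambda}H_{jk}.$$

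By (13), $P(e_{jk}>\lambda)\le(4\tau r/\lambda)^p$. For a unit vector $v$, Hölder's inequality therefore gives

$$E|(I-\Pi)v|_G^2\le160J\tau\,(4\tau r/\lambda)^{p-1}=\nu^2/9.$$

By the triangle inequality, $(v^*EXv)^{1/2}$ is within $\nu/3$ of $(v^*\Sigma v)^{1/2}\le1$. Hence $\|EX-\Sigma\|\le7\nu/9$. In particular $EX\preceq2I$ and $EX^2\preceq160J\lambda I$.

By (10), $\|\bar X-EX\|\le2\nu/9$ with probability at least $1-\eta$ once $m\ge CJ\lambda\nu^{-2}\ln(2d/\eta)$. This is implied by the stated condition. We take $\hat\Sigma$ to be the entrywise real part of $\bar X$, which does not increase the error. ∎

**Proof.** (Lemma 3.3) Use coordinates in which $\Gamma=\Sigma=I$. Since $H_{jk}^2\preceq e_{jk}H_{jk}$, (13) shows that the block diagonal matrix $D$ in (4) satisfies $ED^2\preceq C\tau^2rJ^2I$. Thus, for every fixed orthogonal projection $P$,

$$E\|PGP\|_F^2\le E\|PDP\|_F^2\le E\operatorname{tr}(PD^2P)\le C\tau^2rJ^2\operatorname{rank}P.\tag{16}$$

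Let $\bar G_i$ be the $i$th group average, and put $A_i=\bar G_1+\dots+\bar G_i$, $A_0=0$ and $\mu_i=(5B)^{-i}$. Let $Z_i$ be spanned by the eigenvectors of $A_i$ with eigenvalues below $\mu_i$, and let $P_i$ project onto $Z_i$. The matrix $\bar G_i$ is independent of $Z_{i-1}$, and $E\operatorname{tr}\bar G_i=d$. By (16) and Markov's inequality, with probability at least $1-\eta/2$ we have, for all $i\le q$,

$$\|\bar G_i\|\le B,\qquad\|P_{i-1}(\bar G_i-I)P_{i-1}\|_F^2\le\tfrac18\dim Z_{i-1}.$$

On this event $Z_{i-1}$ has a subspace $Z'$, of at least half its dimension, on which $|z|_{\bar G_i}^2\ge|z|^2/2$. Let $v=z+w$ with $z\in Z'$ and $w\perp Z_{i-1}$. Then

$$|z|^2\le4|v|_{\bar G_i}^2+4B|w|^2,\qquad\mu_{i-1}|w|^2\le|v|_{A_{i-1}}^2.$$

It follows that $|v|^2\le(5B/\mu_{i-1})|v|_{A_i}^2$, that is, $|v|_{A_i}^2\ge\mu_i|v|^2$. These vectors $v$ form a subspace of codimension at most $\frac12\dim Z_{i-1}$. By the min-max principle, $\dim Z_i\le\frac12\dim Z_{i-1}$. Hence $Z_q=\{0\}$, and (7) follows. ∎

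**Proof.** (Theorem 3.1) We use only the odd blocks, treated as independent at a cost of at most $l\beta(L)$ in probability. Each stage uses fresh blocks. If a choice below is impossible, or produces a singular $\Gamma_0$, the output is arbitrary.

*Initialisation.* Compute $A$ as in Lemma 3.3. Choose an admissible $\Sigma'$ which satisfies (7) in place of $\Sigma$. On the event of that lemma, such a matrix exists by Lemma 2.2. With $\rho=qB(5B)^q$, the matrix $\Gamma_0=\rho\Sigma'$ is admissible and satisfies

$$\Sigma\preceq\Gamma_0\preceq\rho^2\Sigma.$$

*Refinement.* Given an admissible $\Gamma_i\succeq\Sigma$, apply Lemma 3.2 with $\nu=1/8$ to obtain $\hat\Sigma_i$. Choose an admissible $\Sigma_i'$ with $-\Gamma_i/8\preceq\Sigma_i'-\hat\Sigma_i\preceq\Gamma_i/8$. When the lemma succeeds, $\Sigma$ is again a possible choice. The matrix $\Gamma_{i+1}=\Sigma_i'+\Gamma_i/4$ is admissible, and

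$$\Sigma\preceq\Gamma_{i+1}\preceq\Sigma+\Gamma_i/2.$$

After $i_0=\lceil2\log_2\rho\rceil\le C\Lambda^2$ steps we have $\Sigma\preceq\Gamma_{i_0}\preceq3\Sigma$.

*Final estimate.* Apply Lemma 3.2 to $\Gamma_{i_0}$ with $\nu=K/3$. This gives the required $\hat\Sigma$.

Allow each use of Lemma 3.2 a failure probability of $\eta/(2i_0+2)$. Since $J,q\le C\Lambda$ and $p/(p-1)\le2$, the three stages use at most

$$C\tau^2r\big(\Lambda^4/\eta+\Lambda^5+\Lambda^3K^{-2p/(p-1)}\big)$$

blocks, which (6) provides. The bound on $\hat V$ is immediate. In the coordinates of A.3, the blocks of $\hat\Sigma$ satisfy $|f|\le K$ and $R\succeq I/2$, so (14) gives the bound on $V(\tilde\theta_N)$. ∎

### A.5 Theorem 4.1

The constant $C_0$ is chosen last. The constants $c$ and $C$ below do not depend on it.

**The disturbance.** Let $M=\lfloor L/6\rfloor\ge20n$. Mark each integer independently with probability $1/(4M)$. A burst starts at $i$ if $i$ is marked and there is no other mark within distance $2M$. The probability $\rho$ of this event satisfies $1/16\le\rho M\le1/4$.

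Attach to each integer $i$ three further variables, all independent:

- an index $k_i$ with law $\pi$ on $\{1,\dots,\kappa\}$, where $\kappa\le n/4$ and $\pi_k\le2/\kappa$;
- a uniformly distributed phase $\alpha_i$;
- an amplitude $A_i\ge1$, with a common law satisfying $EA_i^{2p}\le2$.

Let $\omega_k$ be $k/n$ of a full turn. If a burst starts at $i$, put

$$s(t)=A_i\cos\big(\omega_{k_i}(t-i)+\alpha_i\big),\qquad i\le t<i+M.$$

Outside the bursts put $s(t)=0$. Then $1/32\le Es^2\le1/4$, and any $n+1$ consecutive times meet at most one burst. In (8) we take

$$\gamma^2=a/n,\qquad1\le a\le\kappa^{1/p}.$$

The process $\psi$ is stationary with mean zero. The point $\psi(t)$ depends on independent variables with indices in $[t-n-3M,\,t+2M]$, so $\beta(L)=0$.

Up to signs the regressor is $x(t)=w(t)+\gamma z(t)$, where

$$\begin{aligned}w(t)&=[u(t-n-1),\dots,u(t-2n),u(t-1),\dots,u(t-n)]^T,\\ z(t)&=[s(t-1),\dots,s(t-n),0,\dots,0]^T.\end{aligned}$$

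The vector $w(t)$ is standard Gaussian and independent of $s$. After an affine change of parameter, the prediction error is $\gamma(s(t)-\vartheta^Tx(t))$. All statements of the theorem concern ratios, so we drop the factor $\gamma$ and write $V(\vartheta)=E(s-\vartheta^Tx)^2$. In particular $V^*\le1$. Let $R=Exx^T$ and $f=Exs$, with empirical versions $R_N$ and $f_N$.

**Verification of F2.** Condition on the marks, and fix $t$ and a vector $v$. Suppose that $t-j$ lies in a burst exactly for $j\in\mathcal J\subset\{1,\dots,n\}$. If that burst has index $k$ and amplitude $A$, then

$$\gamma^2(v^Tz(t))^2\le aA^2\mu_k,\qquad\mu_k=\frac1n\Big|\sum_{j\in\mathcal J}v_je^{-\mathrm i\omega_kj}\Big|^2,\qquad\sum_k\mu_k\le|v|^2,\tag{17}$$

the last inequality being Parseval's. Hence, conditionally on the marks,

$$E(\gamma v^Tz)^2\le\frac{4a}\kappa|v|^2,\qquad E|\gamma v^Tz|^{2p}\le\frac{4a^p}\kappa|v|^{2p}\le4|v|^{2p}.\tag{18}$$

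It follows that

$$I\preceq R\preceq5I,\qquad|\vartheta^*|^2\le|f|^2\le a/\kappa\le\kappa^{-1/2},\qquad V(\vartheta)-V^*\ge|\vartheta-\vartheta^*|^2.\tag{19}$$

Every linear function of $\psi(t)$ has the form $\xi=v_0s+v^Tx$. Independence of $w$ gives $|v|\le\|\xi\|_2$. Also $|v_0|\,\|s\|_2\le\|\xi\|_2+\sqrt5|v|$, so $|v_0|\le C\|\xi\|_2$. By (18), $\|\xi\|_{2p}\le2|v_0|+C\sqrt p\,|v|$. Thus F2 holds with $\tau=Cp$.

**Part (a).** Let $\kappa$ be the largest even integer not exceeding $\min\{n/4,l\}$, and take $A_i=1$ and $a=\kappa^{1/p}$. For $0<b\le1/2$ and $\sigma\in\{-1,1\}^{\kappa/2}$, let

$$\pi_{2k-1}=(1+b\sigma_k)/\kappa,\qquad\pi_{2k}=(1-b\sigma_k)/\kappa.$$

By A.1 we can select at least $2^{\kappa/16}$ of these laws such that any two satisfy $|\pi-\pi'|^2\ge b^2/(2\kappa)$.

Averaging over the phase gives

$$f_j=\frac{\gamma\rho(M-j)}2\sum_k\pi_k\cos(\omega_kj),\qquad1\le j\le n.$$

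The vectors $(\cos\omega_kj)_{j=1}^n$ are orthogonal, each with squared norm $n/2$. For two selected laws this gives

$$|f-f'|\ge c\sqrt a\,|\pi-\pi'|\ge cb\sqrt{a/\kappa}.$$

By (17), $\|R-R'\|\le2ab/\kappa$. The two optimal parameters satisfy

$$R(\vartheta^*-\vartheta^{*\prime})=f-f'-(R-R')\vartheta^{*\prime}.$$

By (19) the last term has norm at most $2\kappa^{-1/2}b\sqrt{a/\kappa}$. For large $C_0$ we conclude that $|\vartheta^*-\vartheta^{*\prime}|\ge cb\sqrt{a/\kappa}$.

The data depend on $\pi$ only through the indices of at most $Cl$ bursts. The divergence between $\pi$ and $\pi'$ is at most $\sum_k(\pi_k-\pi_k')^2/\pi_k'\le8b^2$. Hence the divergence between the laws of the data is at most $Clb^2$. Take $b^2$ to be a sufficiently small constant times $\kappa/l$. By the testing bound in A.1, there is a selected law under which, with probability at least $1/2$,

$$|\tilde\vartheta_N-\vartheta^*|^2\ge cb^2a/\kappa\ge ca/l.$$

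Part (a) now follows from (19).

**Preparation for parts (b)–(d).** From now on $\kappa=\lfloor n/4\rfloor$ and $\pi$ is uniform. Call a burst *interior* if it lies in $[1,N]$. At most $Cl$ bursts meet $[1,N]$, and the expected number of interior bursts is at least $cl$. So with probability at least $c$ there are at least $cl$ interior bursts. We condition on marks for which this holds.

For an interior burst starting at $i$, let $v_i$ be the unit vector whose first $n$ entries are $\sqrt{2/n}\cos(\omega_{k_i}j)$ and whose other entries are zero. For the remaining bursts put $v_i=0$. In an interior burst,

$$\gamma v_i^Tz(t)=\sqrt{a/2}\;s(t)\quad(i+n\le t<i+M),\qquad\sum_{t=i+n}^{i+M-1}s^2(t)\ge A_i^2M/4.\tag{20}$$

The last inequality holds because any $n$ consecutive values of $s^2$ in the burst sum to $A_i^2n/2$.

**Part (b).** Let $c_1\le1$ be a small absolute constant. If $l>c_1n$, the claim follows from part (a). Assume therefore that $l\le c_1n$, and take $A_i=1$ and $a=\min\{\kappa^{1/p},l\}$. Put

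$$v=\sum_iv_i,\qquad g_i=\frac\gamma N\sum_{t\in[1,N]\cap[i,i+M)}z(t)s(t),\qquad g=\frac1N\sum_{t=1}^Nw(t)s(t),$$

where $i$ runs over the bursts meeting $[1,N]$. Then $f_N=g+\sum_ig_i$.

The pairs $(v_i,g_i)$ are independent, and $|g_i|\le\sqrt a/l$. By (18), for any fixed vector $v'$,

$$E(v'^Tg_i)^2\le\frac{4a|v'|^2}{\kappa l^2}.\tag{21}$$

Two distinct interior bursts have $v_i^Tv_{i'}=1$ with probability $1/\kappa$, and $v_i^Tv_{i'}=0$ otherwise. Hence $E|v|^2$ and $E|v-v_i|^2$ are at most $Cl$. We claim that

$$E|f_N|^2\le\frac{Ca}l,\qquad E\,v^TR_Nv\le Cl,\qquad E\sum_i|(v-v_i)^Tg_i|\le C\sqrt{\frac{al}\kappa}.\tag{22}$$

For the first bound, $E|g|^2\le2n/N\le1/l$, while independence and (21) give $E|\sum_ig_i|^2\le Ca/l+Ca/\kappa$.

For the second, suppose that $z(t)$ involves burst $i$. Then $(\gamma v_i^Tz(t))^2\le a$, and (18) applies to the independent vector $v-v_i$. Thus $E(v^Tx(t))^2\le Cl+2a+Cal/\kappa\le Cl$.

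The third bound follows from (21), because $v-v_i$ is independent of $g_i$.

By (20), each interior burst satisfies

$$v_i^Tg_i\ge\frac{\sqrt a}N\Big(\frac M{4\sqrt2}-n\Big)\ge\frac{c\sqrt a}l,$$

so $\sum_iv_i^Tg_i\ge c\sqrt a$. By the symmetry $u\mapsto-u$, we have $v^Tg\ge0$ with probability at least $1/2$. Each variable in (22) exceeds ten times its bound with probability at most $1/10$. If $c_1$ is small, then with conditional probability at least $1/5$,

$$v^Tf_N\ge c\sqrt a,\qquad v^TR_Nv\le Cl,\qquad|f_N|^2\le Ca/l.$$

Comparing the LS estimate with the best multiple of $v$, we obtain on this event

$$2|\hat\vartheta_N|\,|f_N|\ge V_N(0)-V_N(\hat\vartheta_N)\ge\frac{(v^Tf_N)^2}{v^TR_Nv}\ge\frac{ca}l.\tag{23}$$

Hence $|\hat\vartheta_N|\ge c\sqrt{a/l}$. By (19), $|\vartheta^*|\le\sqrt{a/\kappa}$, which is at most half of this lower bound when $c_1$ is small. Therefore $V(\hat\vartheta_N)-V^*\ge ca/l$, which proves (b).

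**Part (c).** Here $l\le\sqrt n\le c_1n$, and the system of part (b) has $a\ge l/3$. By (23), $V_N(\hat\vartheta_N)\le V_N(0)-c$ with unconditional probability at least $c$.

The process $s$ is bounded and $L$-dependent, so $V_N(0)$ has mean $V(0)$ and variance at most $C/l$. By (19),

$$V(\hat\vartheta_N)\ge V^*\ge V(0)-|f|^2\ge V(0)-\kappa^{-1/2}.$$

For large $C_0$, Chebyshev's inequality shows that $V(\hat\vartheta_N)-V_N(\hat\vartheta_N)\ge c$ with probability at least $c$. Since $V_N(\hat\vartheta_N)\le V_N(0)\le1$, part (c) follows.

**Part (d).** Take $a=\kappa^{1/p}$. Let $A_i^2=l^{1/p}$ with probability $1/l$, and $A_i=1$ otherwise, so that $EA_i^{2p}\le2$. With probability at least $c$, some interior burst has the large amplitude. Let $i$ be the first such burst.

Given $s$, the cross term between $w$ and $z$ in $v_i^TR_Nv_i$ is nonnegative with probability at least $1/2$. In that case (20) gives

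$$v_i^TR_Nv_i\ge\frac{aA_i^2M}{8N}\ge\frac{c(nl)^{1/p}}l,$$

whereas $v_i^TRv_i\le5$. Letting $\vartheta$ tend to infinity along $v_i$ proves (d). ∎
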